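# Learning Halfspaces with the Zero-One Loss: Better Time-Accuracy Tradeoffs from Few Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider improper learning of halfspaces up to error $(1+\alpha)L^*_\gamma+\epsilon$, where $L^*_\gamma$ is the smallest $\gamma$-margin error. Write $\tau=1/(\gamma\alpha)$. Birnbaum and Shalev-Shwartz [2012] solve this problem with $\exp(\tilde O(\tau))$ time and $\exp(\tilde O(\tau))$ examples. Diakonikolas et al. [2019] use polynomially many examples, but $\exp(\tilde O(\tau^2))$ time. We show that for large $\alpha$ both algorithms can be improved at once. For every $\kappa>0$ there is $c>0$ such that, whenever $\alpha\ge(1/\gamma)^{1-c}$, the nearly optimal number $\tilde O(1/(\gamma^2\epsilon))$ of examples suffices, and the exponent of the runtime is $O(\tau^\kappa)$. For all $\alpha\ge\mathrm{polylog}(1/\gamma)$, we obtain polynomial sample complexity with exponent $\tilde O(\tau+\tau^2/\alpha^{\Omega(1)})$.

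## 1 Introduction

A halfspace with a large margin can be learned from few examples, whatever the dimension. When some labels are wrong, however, the fastest known algorithms need far more data than is statistically necessary. This paper asks whether they have to.

Let $\mathcal X$ be the unit ball of a Hilbert space, accessed only through inner products, and fix an unknown distribution over $\mathcal X\times\{\pm1\}$. Put $L_{01}(h)=\mathbb P[h(x)\ne y]$ and $L_\gamma(w)=\mathbb P[y\langle w,x\rangle\le\gamma]$. Given $m$ independent examples, the learner should find, with probability at least $1-\delta$, a predictor $h$ such that

$$L_{01}(h)\le(1+\alpha)L^*_\gamma+\epsilon,\qquad L^*_\gamma=\min_{\|w\|=1}L_\gamma(w).\tag{1}$$

The predictor need not be a halfspace. The hinge loss gives $\alpha=1/\gamma$, so $\tau=1/(\gamma\alpha)$ measures the gain over the hinge loss.

The main theorem of Birnbaum and Shalev-Shwartz [2012] states that, for $\alpha\ge5$, a kernel SVM satisfies Equation (1) with time *and* sample complexity

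$$\mathrm{poly}(1/\gamma,1/\epsilon)\cdot\exp\big(O(\tau\min\{\tau,\log(1/\gamma)\})\big).\tag{2}$$

No other kernel removes the exponential sample size. Daniely et al. [2014] proved that a kernel-based learner with $\alpha\le(1/\gamma)^{1-c}$ needs $\exp((1/\gamma)^{\Omega(1)})$ examples.

Our main result replaces the sample bound in Equation (2) by $\tilde O(1/(\gamma^2\epsilon))$ throughout a range $\alpha\ge(1/\gamma)^{1-c}$. This is optimal up to logarithmic factors, even for noise-free data. The saving costs no time: the exponent of the runtime also drops, from $\tau$ to any fixed power of $\tau$. Our second result covers almost all values of $\alpha$ and gives a faster algorithm than was known for samples of polynomial size.

The hinge loss suffers from mislabeled points that lie far from the optimal hyperplane. We cover these points by a few sets of small mass, taken from a dictionary built from the data. Guessing all these sets would cost $\exp(\tilde O(\tau^2))$. Instead, we enlarge their union until its indicator is essentially a short sum of terms, each involving few guesses. One of the terms yields a weak learner, which we boost.

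### 1.1 Additional related work

The closest sample-efficient algorithm is that of Diakonikolas et al. [2019]. It is proper, uses $\tilde O(1/(\gamma^2\epsilon^2))$ examples, and runs in time $(1/\epsilon)^{\tilde O(\tau^2)}$ up to polynomial factors. Shalev-Shwartz et al. [2011] treat $\alpha=0$ with a kernel method. In polynomial time, Long and Servedio [2011] and Birnbaum and Shalev-Shwartz [2012] reach $\tau=\sqrt{\log(1/\gamma)}$. Efficient kernel-based learners cannot go beyond polylogarithmic $\tau$ [Daniely et al., 2014]. For halfspaces over sparse vectors, Daniely et al. [2013] show under a complexity assumption that extra examples are sometimes needed for speed.

Several of our tools are borrowed. Enumerating short combinations of examples is due to Ben-David and Simon [2000], and guessing misclassified points is also central to Diakonikolas et al. [2019]. Controlling second moments before learning a noisy halfspace appears in Blum et al. [1998] and Klivans et al. [2009]. Servedio [2003] used smooth boosting to tolerate noise. We use its entropy-regularized form [Warmuth et al., 2007, Shalev-Shwartz and Singer, 2008, Barak et al., 2009]. Generalization follows from sample compression [Littlestone and Warmuth, 1986]. Lemma 6 counts a union by its first member, as in Karp and Luby [1983], and merges overlapping sets in the spirit of Awerbuch and Peleg [1990]. The new ingredient is the weak learner of Lemmas 5–7.

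## 2 Main Results

Throughout, $\gamma\in(0,1/4)$, $\epsilon,\delta\in(0,1/2)$, $\alpha\le1/\gamma$, and $\log$ is to base 2. Inner products and arithmetic operations have unit cost. The notation $\tilde O$ hides powers of $\log(1/(\gamma\epsilon))$, and $C$ is a sufficiently large universal constant.

**Theorem 1** *Let $J\ge2$ be an integer. Assume that $\tau\ge\log(1/\gamma)$ and $\alpha\ge\tau^{C4^J}$. There is an algorithm that, for every distribution, satisfies Equation (1) with probability at least $1-\delta$, using*

$$m=\tilde O\left(\frac{\gamma^{-2}+\alpha\log(1/\delta)}{\epsilon}\right)\ \text{ examples and time }\ \mathrm{poly}(m)\cdot\exp\big(O(4^J\tau^{2/J}\log\tau)\big).$$

*Its predictor stores $\tilde O(\gamma^{-2})$ examples.*

Halfspaces with margin $\gamma$ shatter $\Omega(\gamma^{-2})$ orthonormal vectors. Hence $\Omega(1/(\gamma^2\epsilon))$ examples are necessary for every $\alpha$, already when $L^*_\gamma=0$ [Ehrenfeucht et al., 1989].

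**Corollary 2** *For sufficiently small $\gamma$, the following hold with the sample size of Theorem 1.*

*(a) For every fixed $\kappa\in(0,1]$ there is $c>0$ such that every $\alpha\ge(1/\gamma)^{1-c}$ is achievable in time $\mathrm{poly}(m)\exp(O(\tau^\kappa))$.*

*(b) A gain of $\tau=(\log(1/\gamma))^{\Omega(\log\log(1/\gamma))}$ is achievable in time $\mathrm{poly}(m)$.*

**Proof** For (a), take $J=\lceil2/\kappa\rceil+1$ and $c=1/(1+C4^J)$. If $\tau<\log(1/\gamma)$, run the algorithm with $\tau=\log(1/\gamma)$, which takes polynomial time. For (b), put $u=\log(1/\gamma)$, $J=\lfloor(\log u)/8\rfloor$ and $\tau=u^{J/4}$. Then $4^J\tau^{2/J}\log\tau=o(u)$, which gives both the assumption on $\alpha$ and the runtime. ∎

The next theorem extends the method to much smaller $\alpha$.

**Theorem 3** *Assume that $\alpha\ge\log^C(1/\gamma)$. There is an algorithm that, for every distribution, satisfies Equation (1) with probability at least $1-\delta$, using $m=\mathrm{poly}(1/\gamma)\cdot\tilde O(\log(1/\delta)/\epsilon)$ examples and time*

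$$m^{O\left((\tau+\tau^2/\alpha^{1/C})\log(1/\gamma)\right)}.$$

Suppose that $\alpha=(1/\gamma)^{c'}$ for any fixed $c'\in(0,1)$. Then the exponent in Theorem 3 is smaller than that of Diakonikolas et al. [2019] by a power of $1/\gamma$.

## 3 Proofs

Fix the training set $(x_1,y_1),\dots,(x_m,y_m)$ and an optimal unit vector $w$. Write $t=y\langle w,x\rangle$. Every vector computed below lies in the span of the training instances, so the Gram matrix suffices for all computations.

**Lemma 4** *For every vector $u$ and every $\rho>0$ there is a sum $\hat u$ of at most $\|u\|^2/\rho^2$ terms of the form $\pm\rho x_i$ such that $|\langle u-\hat u,x_i\rangle|\le\rho$ for all $i$.*

**Proof** This is the Perceptron argument. Start from $\hat u=0$. While some $x_i$ violates the condition, add $\rho\,\mathrm{sign}(\langle u-\hat u,x_i\rangle)x_i$ to $\hat u$. Each step reduces $\|u-\hat u\|^2$ by more than $\rho^2$. ∎

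We call $\hat u$ the *$\rho$-sketch* of $u$.

Both theorems use the same weak learner, with different parameters. Let

$$\eta=\frac4\alpha,\qquad s=\frac{\gamma}{24\eta}=\frac1{96\tau},\qquad K=\lceil4/s^2\rceil,\qquad G=\min\{\tau,\alpha^{1/C}\}.$$

| Setting | $J$ | $k$ | $R$ | $\theta$ |
|---|---|---|---|---|
| Theorem 1 | as given | $\lceil K^{1/J}\rceil$ | $1$ | $1/K$ |
| Theorem 3 | $2$ | $\lceil K/G\rceil$ | $2/\sqrt k$ | $1/G$ |

In both settings, $k\le K<(k+1)^J$ and $s/\sqrt2\le R\le1$. Define

$$\lambda=3\eta R^2,\qquad p_0=\frac{9\lambda}{\theta^2},\qquad \zeta=\frac{\gamma}{24R}=\frac{\eta s}{R},\qquad n=K\left\lceil\frac{\ln(10K)}{\zeta}\right\rceil,\qquad W=(K+1)^{2J},$$

$$d=\left\lceil6np_0+\log\frac{240W}{\gamma}\right\rceil,\qquad H=d^2\left(\frac Kk\right)^{2J},\qquad \beta=\frac{\zeta}{K^2H},\qquad g=1+\frac{dp_0}{\beta},\qquad Q=g^{3^J}.$$

In the setting of Theorem 1, we have $p_0=27\eta K^2$, $\zeta=\eta s$ and $\log(1/\gamma)\le\tau$. The factor $\eta$ cancels in $p_0/\zeta$, and therefore

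$$p_0\le\eta\,\tau^{O(1)},\qquad W,d,H,g\le\tau^{O(J)},\qquad Q\le\tau^{O(J3^J)}.\tag{3}$$

In the setting of Theorem 3, we have $K/k\le G$, $R/s\le\sqrt G$ and $\log K=O(\log(1/\gamma))$. With $\Lambda=G\log(1/\gamma)\le\alpha^{2/C}$, this gives

$$Kp_0\le108\,\eta G^3,\qquad \zeta\ge\eta/\sqrt G,\qquad d,H\le\Lambda^{O(1)},\qquad g\le K\Lambda^{O(1)}.\tag{4}$$

The constants hidden in Equations (3) and (4) do not depend on $C$.

### 3.1 Covering the points far from the hyperplane

Until the end of Section 3.3, $\mu$ is a distribution over the training set, "point" means a point of its support, and

$$|t|\le R\ \text{ at every point},\qquad \mu(t\le\gamma)\le\eta,\qquad \|\mathbb E_\mu[yx]\|<\gamma/8.\tag{5}$$

The last condition says that no linear function is a good weak learner. It gives $\mathbb E\,t<\gamma/8\le5\eta R$. Hence $\mathbb E|t|\le\mathbb E\,t+2\eta R\le7\eta R$, and $\mathbb E\,t^2\le7\eta R^2$.

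Let $\Sigma=\mathbb E_\mu[xx^\top]$ and $A=(\mathrm{Id}+\Sigma/\lambda)^{-1}$, and write $\|z\|_A^2=\langle z,Az\rangle$. Since $A\preceq\mathrm{Id}$ and $A\Sigma A\preceq\lambda A$,

$$\|Az\|\le\|z\|_A\le\|z\|,\qquad \mathbb E_\mu\langle Az,x\rangle^2\le\lambda\|z\|_A^2,\qquad \|w\|^2_{A^{-1}}=1+\frac{\mathbb E\,t^2}{\lambda}<4.\tag{6}$$

Draw a *dictionary* of instances $z_1,\dots,z_n$ independently from $\mu$. For a set $I\subseteq[n]$ with signs $\sigma_a$, put $z_I=\sum_{a\in I}\sigma_az_a$. Let $\hat u_I$ be the $(\theta/3)$-sketch of $Az_I$, and define

$$X_I=\{x\in\mathcal X:|\langle\hat u_I,x\rangle|>2\theta/3\}.$$

On the training set,

$$\{|\langle Az_I,x\rangle|>\theta\}\subseteq X_I\subseteq\{|\langle Az_I,x\rangle|>\theta/3\}.\tag{7}$$

Markov's inequality and Equation (6) give $\mu(X_I)\le p_0\|z_I\|_A^2$. We use the following terms.

- The *basic sets* are $X_a=X_{\{a\}}$, taken with positive sign. Each has mass at most $p_0$.
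- A point is *crowded* if it lies in $X_a$ for more than $d$ indices $a$.
- A signed set $I$ is *small* if $|I|+\|z_I\|_A^2\le600k$.
- In the setting of Theorem 3, a *block* is a union of at most $n'=\lceil100\ln(24/\gamma)\rceil$ sets $X_I$ with $I$ small. In the setting of Theorem 1, the only block is the empty set.

**Lemma 5** *With probability at least $4/5$ over the dictionary, both of the following hold.*

*(a) The crowded points have mass at most $\gamma/(24W)$.*

*(b) There are $S\subseteq[n]$ with $|S|\le K$, a block $U$, and a set $Z$ with $\mu(Z)\le2\zeta$, such that $|t|\le3s$ at every point outside $Z\cup U\cup\bigcup_{a\in S}X_a$.*

**Proof** (a) Fix a point $x$. By Equation (6) and the symmetry of $A$, each of the independent events $|\langle Az_a,x\rangle|>\theta/3$ has probability at most $p_0$. Since $d\ge6np_0$, Chernoff's bound shows that $x$ is crowded with probability at most $2^{-d}\le\gamma/(240W)$. By Markov's inequality, (a) fails with probability at most $1/10$.

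(b) Split the dictionary into $K$ equal batches, and start from $r=w$. While the set $Z_0=\{x:|\langle r,x\rangle|>s\}$ has mass greater than $\zeta$, reveal a new batch. With probability at least $1-1/(10K)$, it contains some $z_a\in Z_0$. Add $a$ to $S$, put $\sigma_a=\mathrm{sign}\langle r,z_a\rangle$, and replace $r$ by $r-s\sigma_aAz_a$.

This reduces $\|r\|^2_{A^{-1}}$ by $2s|\langle r,z_a\rangle|-s^2\|z_a\|_A^2>s^2$. By Equation (6), the batches do not run out. So, with probability at least $9/10$, the process ends with $\mu(Z_0)\le\zeta$. Writing $\xi_a(x)=\sigma_a\langle Az_a,x\rangle$, we then have

$$\langle w,x\rangle=\langle r,x\rangle+s\sum_{a\in S}\xi_a(x),\qquad \|z_S\|_A^2=\frac{\|w-r\|^2_{A^{-1}}}{s^2}\le4K.$$

Call a point *diffuse* if $|\xi_a(x)|\le\theta$ for all $a\in S$ and $|\sum_{a\in S}\xi_a(x)|>2$. By Equation (7), a point outside $Z_0\cup\bigcup_{a\in S}X_a$ is diffuse or has $|t|\le3s$. In the setting of Theorem 1, $\theta=1/K$, so no point is diffuse and we are done.

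In the setting of Theorem 3, form $I$ by keeping each element of $S$, with its sign, independently with probability $1/G$. Then $\mathbb E|I|\le k$ and $\mathbb E\|z_I\|_A^2\le4K/G^2+K/G\le5k$. Thus $I$ is small with probability at least $99/100$.

Fix a diffuse point $x$. The variable $\xi=\sum_{a\in I}\xi_a(x)$ has mean $u$ with $|u|>2\theta$. Let $v$ be its variance. Its centered summands are independent and bounded by $\theta$, so

$$\mathbb E\xi^4\le8(u^4+3v^2+\theta^2v)\le24(\mathbb E\xi^2)^2.$$

The Paley–Zygmund inequality gives

$$\mathbb P[|\xi|>\theta]\ge\mathbb P[\xi^2>\mathbb E\xi^2/4]\ge\frac{9}{16\cdot24}>\frac1{50}.$$

Hence, with probability at least $1/100$, the set $I$ is small and $x\in X_I$.

Draw $n'$ such sets, and let $U$ be the union of $X_I$ over the small ones. The expected mass of the diffuse points outside $U$ is at most $e^{-n'/100}\le\gamma/24\le\zeta$. Fix an outcome that meets this bound, and let $Z$ consist of $Z_0$ and these points. ∎

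### 3.2 Removing a union with few guesses

We now build larger sets, called *cells*, without knowing $S$. The cells of level 0 are $Y_0(a)=X_a$. Given the cells of level $j$, define a graph $\mathcal G_j$ on $[n]$. It joins $a\ne a'$ if the uncrowded points of $Y_j(a)\cap Y_j(a')$ have mass greater than $\beta$. Let $Y_{j+1}(a)$ be the union of $Y_j(a')$ over the closed neighborhood of $a$ in $\mathcal G_j$.

Put $q_0=1$ and $q_{j+1}=gq_j^3$, so that $q_j\le Q$ for $j\le J$. We claim:

1. Every cell of level $j$ is a union of at most $q_j$ basic sets.
2. Every uncrowded point lies in $Y_j(a)$ for at most $dq_j$ indices $a$.
3. Every closed neighborhood in $\mathcal G_j$ has at most $gq_j^2$ vertices.

Items 1 and 2 hold for $j=0$. If they hold for $j$, the uncrowded masses of $Y_j(a)\cap Y_j(a')$, summed over $a'$, total at most $dq_j\cdot q_jp_0$. This gives item 3 for $j$. Items 1 and 2 for $j+1$ follow by multiplying by $gq_j^2$, using for item 2 that the graph is undirected.

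A *clause* is a set obtained from a cell $Y_j(a)$, with $j<J$, by removing the cells $Y_j(a')$ of fewer than $k$ neighbors $a'$ of $a$ in $\mathcal G_j$.

**Lemma 6** *For every $S\subseteq[n]$ with $|S|\le K$, there are sets $V\supseteq\bigcup_{a\in S}X_a$ and $E$, and a function $N$, such that:*

*(a) $\mu(V)\le Kp_0\sum_{j<J}q_j/(k+1)^j$ and $\mu(E)\le K^2\beta$.*

*(b) $N=1$ outside $V$, and $N=0$ at the uncrowded points of $V\setminus E$.*

*(c) $N^2\le W$ everywhere, and $N^2\le H$ at uncrowded points.*

*(d) $N^2-1$ is a sum of at most $W-1$ terms $\pm1_B$, where each $B$ is an intersection of between $1$ and $2J$ clauses.*

**Proof** Let $S_0=S$. Given $S_j$, consider the subgraph of $\mathcal G_j$ that it induces. While some remaining vertex has at least $k$ remaining neighbors, put it in $S_{j+1}$ and delete it together with those neighbors. Let $P_j$ be the set of vertices left at the end.

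We have $|S_{j+1}|\le|S_j|/(k+1)$, so $S_J=\emptyset$. The level-$j$ cell of a deleted vertex is contained in the level-$(j+1)$ cell of a vertex of $S_{j+1}$. Therefore

$$V=\bigcup_{j<J}\ \bigcup_{a\in P_j}Y_j(a)$$

contains $\bigcup_{a\in S}X_a$, and its mass is as stated.

For $a\in P_j$, let $B_{j,a}$ be $Y_j(a)$ minus the cells $Y_j(a')$ of all neighbors $a'\in P_j$ with $a'<a$. There are fewer than $k$ such neighbors, so $B_{j,a}$ is a clause. Define

$$N=\prod_{j<J}\Big(1-\sum_{a\in P_j}1_{B_{j,a}}\Big).$$

Let $E$ consist of the uncrowded points lying in $Y_j(a)\cap Y_j(a')$ for some $j$ and some distinct $a,a'\in P_j$ that are not adjacent in $\mathcal G_j$. The sets $P_j$ are disjoint subsets of $S$. So there are at most $K^2$ such pairs, and each contributes mass at most $\beta$. This proves (a).

Clearly $N=1$ outside $V$. At an uncrowded point $x\notin E$, the vertices $a\in P_j$ with $x\in Y_j(a)$ form a clique. If the clique is nonempty, then $x\in B_{j,a}$ only for its smallest vertex, and the $j$th factor vanishes. This proves (b).

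Each factor has at most $K+1$ terms, which gives (d) and the first part of (c). At an uncrowded point, the factor with $j=0$ has absolute value at most $d$. Every other factor has absolute value at most $\max\{1,|S_1|\}\le K/k$. This completes (c). ∎

### 3.3 The weak learner

A *candidate* is either a block, or a set $B\setminus U$ in which $U$ is a block and $B$ is an intersection of $2J$ clauses that share an uncrowded point. Clauses may repeat. The weak learner draws a dictionary, builds the cells, and returns the candidate $D$ that maximizes $\|\mathbb E_\mu[yx1_D]\|$.

**Lemma 7** *Under Equation (5), with probability at least $4/5$, the returned set satisfies*

$$\|\mathbb E_\mu[yx1_D]\|\ge\phi:=\gamma/(8W).$$

**Proof** Take $S,U,Z$ from Lemma 5 and $V,E,N$ from Lemma 6. In the setting of Theorem 1, Equation (3) gives $\mu(V\cup U)\le\eta\,\tau^{O(J3^J)}$. In the setting of Theorem 3, Equation (4) gives

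$$\mu(V\cup U)\le Kp_0(1+g/k)+600kn'p_0\le\eta\,\Lambda^{O(1)}.$$

Since $\eta=4/\alpha$, in both cases $\eta+\mu(V\cup U)\le1/4$ when $C$ is large enough.

Consider the nonnegative weight $\omega=N^2(1-1_U)$. The points with $t>\gamma$ outside $V\cup U$ contribute at least $3\gamma/4$ to $\mathbb E[\omega t]$. A negative contribution requires $t<0$, and we bound these contributions in four groups.

- Crowded points lose at most $W\cdot\gamma/(24W)=\gamma/24$.
- Points of $E$ lose at most $HR\cdot K^2\beta=\gamma/24$.
- At all other points, $\omega$ is the indicator of the complement of $V\cup U$. Those in $Z$ lose at most $2\zeta R=\gamma/12$.
- The remaining points with $\omega=1$ and $t<0$ have $|t|\le3s$ and total mass at most $\eta$. They lose at most $3s\eta=\gamma/8$.

Thus $\mathbb E[\omega t]>\gamma/4$. As $\mathbb E\,t<\gamma/8$, we get $\mathbb E[(\omega-1)t]>\gamma/8$.

Now $\omega-1=-1_U+(N^2-1)(1-1_U)$ is a signed sum of at most $W$ indicators, of $U$ and of sets $B\setminus U$. One of these sets, $D$, has $|\mathbb E[t1_D]|\ge\phi$. Hence $\|\mathbb E[yx1_D]\|\ge\phi$. Also $\mu(D)\ge\phi$, which exceeds the mass of the crowded points. So $D$ contains an uncrowded point and is a candidate. ∎

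An uncrowded point lies in at most $JdQ^{k+1}$ clauses. Hence there are at most $m(JdQ^{k+1})^{2J}$ choices of $B$. In the setting of Theorem 3 there are also at most $(2n+1)^{600kn'}$ blocks. The weak learner therefore runs in time

$$\mathrm{poly}(m,1/\gamma)\,e^{O(4^J\tau^{2/J}\log\tau)}\qquad\text{or}\qquad\mathrm{poly}(m)\,(1/\gamma)^{O(k\log(1/\gamma))}\tag{8}$$

in the two settings, respectively. These bounds do not rely on Equation (5).

We describe sets and predictors by strings whose symbols are training indices or members of a fixed finite alphabet. All real constants in them are determined by the parameters. A candidate is a Boolean combination of thresholded sketches, so its description needs neither $A$ nor $\mu$.

By Lemma 4, a basic set has a description of length $O(\theta^{-2})$. In the setting of Theorem 1, every candidate thus has description length at most $\ell_0=\tau^{O(J3^J)}$ and mass at most $p:=Qp_0$. In the setting of Theorem 3, we may take $\ell_0=\mathrm{poly}(1/\gamma)$ and $p:=1$.

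### 3.4 Proof of Theorem 1

Fix a subset $T$ of the training set and an integer $b\ge\epsilon m/8$. For Theorem 1, $T$ is the whole training set. Starting from $F=0$, we add functions to $F$ as long as at least $b$ examples of $T$ have $yF(x)\le1$.

Let $\mathcal P$ be the set of distributions over $T$ that give every example weight at most $1/b$. Define

$$\Psi(F)=\max_{\nu\in\mathcal P}\big\{\mathrm{Ent}(\nu)-\mathbb E_\nu[yF]\big\},$$

where $\mathrm{Ent}$ is entropy in nats. Let $\mu$ be the maximizer. Its weights are a multiple of $e^{-yF(x)}$, capped at $1/b$.

First-order optimality gives $\mathrm{Ent}(\nu)-\mathbb E_\nu[yF]\le\Psi(F)-\mathrm{KL}(\nu\|\mu)$ for $\nu\in\mathcal P$. Also $-\mathbb E_\nu[yf]-\mathrm{KL}(\nu\|\mu)\le\ln\mathbb E_\mu e^{-yf}$ for every $f$. Hence, if $|f|\le1$ on $T$,

$$\Psi(F+f)\le\Psi(F)-\mathbb E_\mu[yf]+\mathbb E_\mu[f^2].\tag{9}$$

There are two kinds of rounds.

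*Linear round.* If $\|\mathbb E_\mu[yx]\|\ge\gamma/8$, let $v$ be the unit vector in this direction and add $f=\frac{\gamma}{16}\langle v,x\rangle$. By Equation (9), $\Psi$ drops by at least $\gamma^2/256$.

*Local round.* Otherwise, run the weak learner $O(\log(m/(\gamma\delta)))$ times. If it never returns a set $D$ with $\|\mathbb E_\mu[yx1_D]\|\ge\phi$, abandon the run. If it does, let $v$ be the unit vector in the direction of $\mathbb E_\mu[yx1_D]$, and let $\hat v$ be its $\phi/(2p)$-sketch. Add

$$f=\frac{\phi}{16p}\,1_D(x)\langle\hat v,x\rangle.$$

Since $\phi\le\mu(D)\le p$, we have $|\langle\hat v,x\rangle|\le2$ on $T$ and $\mathbb E_\mu[y1_D\langle\hat v,x\rangle]\ge\phi/2$. So $\Psi$ drops by at least $\phi^2/(32p)-\phi^2/(64p)=\phi^2/(64p)$.

**Description length.** Initially $\Psi\le\ln m$. At the start of any round, the uniform distribution on $b$ examples with $yF\le1$ shows that $\Psi\ge\ln b-1$. Put $\Gamma=1+\ln(8/\epsilon)$. There are thus $O(\Gamma/\gamma^2)$ linear rounds and $O(1+\Gamma p/\phi^2)$ local rounds.

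The linear rounds sum to a single linear function of norm $O(\Gamma/\gamma)$. At the end we replace it by its 1-sketch, which keeps the correct sign wherever $yF>1$. The sign of the resulting function makes fewer than $b$ mistakes on $T$, and its description length is at most

$$\ell=O\left(\frac{\Gamma^2}{\gamma^2}+\Big(1+\frac{\Gamma p}{\phi^2}\Big)\Big(\ell_0+\frac{p^2}{\phi^2}\Big)\right).\tag{10}$$

In the setting of Theorem 1, recall that $\eta=4\tau\gamma$. Equation (3) bounds $p/\gamma$, $\gamma/\phi$ and $\ell_0$ by $\tau^{O(J3^J)}$. The second term of Equation (10) is therefore at most $\Gamma\tau^{O(J3^J)}/\gamma\le\Gamma\alpha/\gamma\le\Gamma/\gamma^2$. Hence $\ell=O(\Gamma^2/\gamma^2)$.

**Training error.** Run the procedure for every integer $b$ from $\lceil\epsilon m/8\rceil$ to $m+1$, and return the predictor $h$ with the fewest training mistakes. The last run always finishes.

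Let $M$ be the number of $\gamma$-margin errors of $w$ on the training set, and consider $b=\lceil\max\{M/\eta,\epsilon m/8\}\rceil$. If $b\le m$, every $\mu\in\mathcal P$ has $\mu(t\le\gamma)\le\eta$, so Equation (5) holds in every local round. By Lemma 7 and a union bound over the rounds, this run finishes with probability at least $1-\delta/3$. In that case,

$$\#\{i:h(x_i)\ne y_i\}\le M/\eta+\epsilon m/8.\tag{11}$$

If $b>m$, Equation (11) is trivial. By Bernstein's inequality, $M\le2mL^*_\gamma+O(\log(1/\delta))$ with probability at least $1-\delta/3$.

**Generalization.** There are $m^{O(\ell)}$ strings of length at most $\ell$. Fix one, and condition on the examples that it names. Its predictor $h$ is then fixed, and the other $m'\ge m-\ell$ examples are independent of it. The probability that $h$ makes fewer than $m'L_{01}(h)/2$ mistakes on them is at most $e^{-m'L_{01}(h)/8}$. By a union bound, with probability at least $1-\delta/3$, all these predictors satisfy

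$$L_{01}(h)\le\frac2m\#\{i:h(x_i)\ne y_i\}+O\left(\frac{\ell\log m+\log(1/\delta)}m\right).$$

Combining this with Equation (11) and $\eta=4/\alpha$ gives

$$L_{01}(h)\le\alpha L^*_\gamma+\frac\epsilon4+O\left(\frac{\ell\log m+\alpha\log(1/\delta)}m\right).\tag{12}$$

The stated sample size now yields Equation (1). There are polynomially many rounds, so the runtime follows from Equation (8). ∎

### 3.5 Proof of Theorem 3

Here $R<1$, so we must first arrange that $|t|\le R$. The $(R/2)$-sketch of $w$ has at most $4/R^2=k$ terms. Enumerate all sums $\hat w$ of at most $k$ terms $\pm(R/2)x_i$. There are at most $(2m+1)^k$ of them.

For each sum, predict $\mathrm{sign}\langle\hat w,x\rangle$ when $|\langle\hat w,x\rangle|>R/2$. Inside the remaining slab, use the procedure of Section 3.4, with $T$ the set of training examples in the slab. Return the predictor with the fewest training mistakes over all choices of $\hat w$ and $b$.

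Suppose that $\hat w$ is the sketch of $w$. Then $|t|\le R$ on $T$. On the other training examples $\hat w$ and $w$ agree in sign, so every mistake there is a margin error of $w$. Let $M_T$ of the $M$ margin errors lie in $T$. The argument for Equation (11), applied to $T$, bounds the total number of mistakes by

$$(M-M_T)+M_T/\eta+\epsilon m/8\le M/\eta+\epsilon m/8.$$

The bounds on the number of rounds and Equation (10) hold for every $\hat w$. Adding the description of $\hat w$ gives $\ell=\mathrm{poly}(1/\gamma)\,\Gamma^2$, and Equation (12) gives the sample size. By Equation (8), the runtime is $m^{O(k\log(1/\gamma))}$, where $k=O(\tau^2/G)=O(\tau+\tau^2/\alpha^{1/C})$. ∎

## 4 Extension to malicious noise

Suppose that some unit vector has no $\gamma$-margin errors under a clean distribution. Each example is independently replaced, with probability $\eta_0$, by a draw from an arbitrary fixed distribution.

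**Corollary 8** *If $\eta_0\le\epsilon/(4(1+\alpha))$, then error $\epsilon$ on the clean distribution is achievable under the assumptions, and within the bounds, of either Theorem 1 or Theorem 3.*

**Proof** The mixture has $L^*_\gamma\le\eta_0$. Running the algorithm with $\epsilon/4$ gives error at most $\epsilon/2$ on the mixture, in which the clean distribution has weight at least $1/2$. ∎

This argument does not cover an adversary who chooses corruptions after seeing other examples.

## 5 Summary and Open Problems

For $\alpha\ge(1/\gamma)^{1-c}$, we reduced the sample complexity in the theorem of Birnbaum and Shalev-Shwartz from exponential to nearly optimal, while also reducing the exponent of the runtime. For smaller $\alpha$, we gave a faster learner with polynomial sample complexity.

The constants $c$ and $1/C$ are small, and we have not optimized them. When $\alpha$ is much smaller than $\tau^C$, the bound of Theorem 3 is slower than that of the kernel method, although it uses far fewer examples. It remains open whether time $\exp(\tilde O(\tau))$ is possible with a polynomial sample for every $\alpha\ge5$. We also do not obtain polynomial time for $\alpha=(1/\gamma)^{1-c}$.

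## References

B. Awerbuch and D. Peleg. Sparse partitions. In *FOCS*, 1990.

B. Barak, M. Hardt, and S. Kale. The uniform hardcore lemma via approximate Bregman projections. In *SODA*, 2009.

S. Ben-David and H. Simon. Efficient learning of linear perceptrons. In *NIPS*, 2000.

A. Birnbaum and S. Shalev-Shwartz. Learning halfspaces with the zero-one loss: Time-accuracy tradeoffs. In *NIPS*, 2012.

A. Blum, A. Frieze, R. Kannan, and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 22, 1998.

A. Daniely, N. Linial, and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. In *NIPS*, 2013. arXiv:1311.2271.

A. Daniely, N. Linial, and S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. In *COLT*, 2014. arXiv:1211.0616.

I. Diakonikolas, D. M. Kane, and P. Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. In *NeurIPS*, 2019. arXiv:1908.11335.

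A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82, 1989.

R. M. Karp and M. Luby. Monte-Carlo algorithms for enumeration and reliability problems. In *FOCS*, 1983.

A. R. Klivans, P. M. Long, and R. A. Servedio. Learning halfspaces with malicious noise. *JMLR*, 10, 2009.

N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Technical report, 1986.

P. M. Long and R. A. Servedio. Learning large-margin halfspaces with more malicious noise. In *NIPS*, 2011.

R. A. Servedio. Smooth boosting and learning with malicious noise. *JMLR*, 4, 2003.

S. Shalev-Shwartz, O. Shamir, and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing*, 40, 2011.

S. Shalev-Shwartz and Y. Singer. On the equivalence of weak learnability and linear separability: New relaxations and efficient boosting algorithms. In *COLT*, 2008.

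M. K. Warmuth, K. Glocer, and G. Rätsch. Boosting algorithms for maximizing the soft margin. In *NIPS*, 2007.
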